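# A Complexity Dichotomy for Single-Robot Temporal Logic Optimal Control Synthesis in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based planners for Linear Temporal Logic (LTL) tasks avoid discrete abstractions, which can lose the optimal plan, but they reach the optimum only in the limit. We ask for which tasks the optimum can be computed outright. Fix a next-free LTL formula, and let one point robot travel to a prescribed destination in a planar polygonal workspace with disjoint labeled polygons and $n$ vertices. We attach to the formula a computable index $K$. If $K$ is finite, an abstraction with $O(n^{K+3})$ points preserves the optimal length exactly, and this length can be computed in time polynomial in the input size and the number of bits requested. If $K$ is infinite, the problem is NP-hard. Sequencing, coverage and avoidance tasks fall on the first side, and "deliver between any two pickups" falls on the second. For a fragment that includes surveillance tasks, we extend the algorithm to the weighted prefix–suffix cost, with no prescribed destination. For two robots under the joint Euclidean cost, mutual exclusion is already NP-hard.

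## I. Introduction

Motion planning with LTL specifications asks for a robot path whose sequence of observations satisfies a formula [2]. When the robot moves on a finite graph, an optimal plan is found by searching the product of the graph with an automaton [3], [4]. For every fixed formula this takes polynomial time, so all tasks are alike.

In a continuous workspace, such a search is optimal only relative to the chosen graph. Luo, Kantaros and Zavlanos [1] give this as a reason to dispense with abstractions. Their planner TL-RRT\*, an extension of RRT\* [5], samples the product of the workspace and a Büchi automaton, and approaches the optimal Euclidean cost asymptotically. This leaves a basic question about their problem: *for which tasks does an efficiently computable abstraction lose nothing, and for which is approximation unavoidable?*

We answer it for one robot with a prescribed destination in a polygonal planar workspace. An optimal path bends at vertices, and it also reflects off regions that it has to touch. Some tasks can demand only boundedly many reflections, and then all of them can be enumerated. We show that every other task can force a path through a system of mirrors that solves SUBSET SUM. No intermediate case exists.

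Another line of work reduces temporal logic planning to shortest paths in graphs of convex sets [6]–[8]. That problem is NP-hard in general [6]. The methods solve it by mixed-integer programming, or by relaxation and rounding, and they do not identify the fixed tasks that are tractable.

The closest geometric results concern touring a given sequence of polygons. This is polynomial for convex polygons and NP-hard for nonconvex ones [9], even when they are disjoint [10]. There the sequence is part of the input, so the corresponding formula grows with the instance. The closest classification over fixed languages is the trichotomy for simple paths in graphs [11], where hardness comes from forbidding repeated vertices. We know of no earlier classification for Euclidean paths.

Several of our tools are borrowed. Unfolding reflections is classical and is used in [9]. Encoding choices by nearly coincident paths goes back to Canny and Reif [12], and solving SUBSET SUM with beam splitters appears in [13]. Letting two robots share a list of detours follows the hardness of makespan minimization [14]. The witness argument in Lemma IV.4 adapts that of [15].

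The paper makes three contributions. First, we prove the dichotomy, with a decidable criterion. Second, we solve the single-robot prefix–suffix problem of [1] in polygonal planar workspaces, in polynomial time, for each fixed formula of a large fragment. Third, we show that tractability of this fragment fails for two robots. These are complexity results: the degree of our polynomials grows with the task.

Sections II and III fix notation and state the problems. Section IV defines the index and the algorithm, and Section V states the theorems. Section VI classifies some common tasks, and Section VII concludes. Full proofs are in the appendices.

## II. Preliminaries

Let $\Sigma$ be a finite set of region names, which also serve as atomic propositions. The symbol $\varnothing$ labels points outside all regions. We use LTL without the next operator, written LTL$_{-\bigcirc}$. For one robot, formulas are interpreted on infinite words over $\Sigma\cup\{\varnothing\}$. We need three standard facts.

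- **(F1)** Repeating letters of a word finitely many times does not affect an LTL$_{-\bigcirc}$ formula [2].
- **(F2)** For each formula $\phi$ there is a computable morphism from finite words to a finite monoid $M$ such that the truth of $\alpha\beta^\omega\models\phi$ depends only on the images of $\alpha$ and $\beta$ [16].
- **(F3)** Suppose a point is uniquely defined by a first-order formula over the reals with rational coefficients, and with boundedly many variables and polynomials of bounded degree. Then it is algebraic of bounded degree and can be computed exactly in polynomial time. Arithmetic and comparisons in the field it generates also take polynomial time [17].

## III. Problem Formulation

**Definition III.1 (Environment).** An environment consists of a compact polygonal domain $\mathcal W_{\rm free}\subset\mathbb R^2$, possibly with holes, and pairwise disjoint closed simple polygons in it, each labeled by a letter of $\Sigma$. Several polygons may share a label. Coordinates are rational, $n$ is the total number of vertices, and $\lambda(p)$ is the label of the point $p$.

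A *path* is a polygonal curve in $\mathcal W_{\rm free}$. Its *trace* is the sequence of labels met along the continuous curve. A path between unlabeled points $s$ and $t$ has a trace $\varnothing\nu_1\varnothing\cdots\nu_k\varnothing$, and we call $\nu_1\cdots\nu_k\in\Sigma^*$ its *visit word*. The path, or its visit word, satisfies $\phi$ if $\varnothing\nu_1\cdots\varnothing\nu_k\varnothing^\omega\models\phi$.

An *expansion* of a word replaces each letter by one or more copies of it. On entering a region, a path can back up slightly and enter again. Hence every expansion of its visit word is available at arbitrarily small extra cost.

**Definition III.2 (Task).** A task is a regular language $L\subseteq\Sigma^*$ that contains a word whenever it contains some expansion of that word. The task of a formula is
$$L_\phi=\{\nu:\text{ some expansion of }\nu\text{ satisfies }\phi\}.$$

The language $L_\phi$ is effectively regular, by (F2) and closure under inverse substitution. Let $J_L$ be the infimum length of a path from $s$ to $t$ with visit word in $L$. By the observation above, $J_{L_\phi}$ is also the infimum length of a path from $s$ to $t$ that satisfies $\phi$.

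**Problem 1.** Fix a task $L$. Given an environment, unlabeled rational points $s,t$, and $\kappa$ in unary, compute $J_L$ within $2^{-\kappa}$ together with a feasible path of length at most $J_L+2^{-\kappa}$, or report infeasibility.

The second problem uses the cost of [1]. A prefix–suffix plan follows a path $\tau^{\rm pre}$ from $s$ to a *junction* $o$, and then repeats a closed path $\tau^{\rm suf}$ through $o$ forever.

**Problem 2.** Fix $\phi$ and a rational $w\in(0,1)$. Given an environment, $s$ and $\kappa$, minimize
$$w\,{\rm length}(\tau^{\rm pre})+(1-w)\,{\rm length}(\tau^{\rm suf})$$
within $2^{-\kappa}$ over prefix–suffix plans that satisfy $\phi$, or report infeasibility.

## IV. Exact Optimal Control Synthesis

### A. The Index of a Task

**Definition IV.1 (Index).** A word of $L$ with some positions marked is *critical* if deleting any nonempty set of marked positions gives a word outside $L$. The index $K(L)$ is the supremum of the number of marks in a critical word, with $K=0$ for the empty language.

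A *fragile loop* of $L$ consists of words $u,z,v$ and a letter $a$ such that, for all $k\ge0$ and $e_1,\dots,e_k\in\{0,1\}$,
$$u\,za^{e_1}\cdots za^{e_k}\,v\in L\iff e_1=\dots=e_k=1.\tag{1}$$

**Lemma IV.2.** *Let $L$ be accepted by a deterministic automaton with state set $Q$. Either $K(L)<|Q|2^{|Q|-1}$, or $L$ has a fragile loop and $K(L)=\infty$. The index is computable from the automaton.*

**Definition IV.3 (Simple formulas).** A formula is *unary* if its only temporal operators are $\Diamond$ and $\Box$. The *simple* formulas are the smallest class that contains the unary formulas and is closed under $\wedge$, $\vee$, and the formation of $\psi\,\mathcal U\,\phi$ with $\psi$ unary and $\phi$ simple.

**Lemma IV.4.** *Let $\phi$ be simple with $r$ temporal operators, and let $\alpha\beta^\omega\models\phi$. One can protect at most $r+1$ positions of $\alpha\beta$ so that deleting any unprotected positions, while leaving $\beta$ nonempty, preserves satisfaction. Moreover, $K(L_\phi)\le r+1$.*

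### B. Construction of the Abstraction

Triangulate $\mathcal W_{\rm free}$ so that $s$ and $t$ are vertices and all polygon boundaries are unions of edges. A *cell* is a vertex, an open edge or an open triangle. There are $O(n)$ cells, and $\lambda$ is constant on each. Two distinct cells are *incident* if one lies in the closure of the other.

Take vertices $A,B$ and edges $e_1,\dots,e_k$ with $k\le K$, and let $R_i$ be the reflection in the line of $e_i$. A polyline from $A$ to $B$ that reflects transversally off these lines, in order, unfolds into the segment from $A$ to $R_1\cdots R_kB$. So there is at most one such polyline, and its corners are rational and easy to compute.

Let $P$ consist of all vertices, and all points where a closed segment of one of these polylines meets an edge not parallel to it. Then $|P|=O(n^{K+3})$ for fixed $K$.

### C. Construction of the Optimal Plan

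Let $\mathcal A$ be a deterministic automaton that reads the labels of successive cells. It passes a letter to an automaton for $L$ whenever a labeled cell follows an unlabeled one.

The product graph $G$ has nodes $(p,c,q)$, where $c$ is a cell, $p\in P\cap\bar c$, and $q$ is a state of $\mathcal A$. Its arcs are:

- $(p,c,q)\to(p',c,q)$, of weight $\|p-p'\|$;
- $(p,c,q)\to(p,c',q\cdot\lambda(c'))$, of weight $0$, for $c'$ incident to $c$.

The algorithm finds a shortest path in $G$ from the initial node at $s$ to an accepting node at $t$. It then moves the waypoints slightly into their cells, as in Lemma B.1.

## V. Correctness and Complexity

Together with Lemma IV.2, the first two theorems classify every task.

**Theorem V.1 (Finite Index).** *If $K=K(L)<\infty$, the shortest-path distance in $G$ equals $J_L$, and Problem 1 is solvable in polynomial time. The point set $P$ depends on the task only through $K$.*

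*Proof sketch.* Bypassing any nonempty set of reflections shortens a path. The reflections of an optimal path therefore mark a critical word, and there are at most $K$ of them. See Appendix B. ∎

**Theorem V.2 (Infinite Index).** *If $K(L)=\infty$, then Problem 1 is NP-hard, and so is deciding whether $J_L\le X$ for a given integer $X$. This holds even when the free space is rectilinear and all labeled polygons are convex.*

*Proof sketch.* A fragile loop forces the robot to touch every mirror on its route. A mirror can be touched by reflecting off it or by crossing it, so it can split or merge routes. At each split the robot may shift its path sideways by one of the given numbers, at no cost in length. See Appendix C. ∎

**Theorem V.3 (Prefix–Suffix Plans).** *Problem 2 is solvable in polynomial time for every fixed simple formula. If $K(L_\phi)=\infty$ and $d$ is a new region name, Problem 2 is NP-hard for $\phi\wedge\Diamond\Box d$.*

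*Proof sketch.* Lemma IV.4 bounds the number of reflections. The junction is then determined by one of polynomially many convex problems of constant size. See Appendix D. ∎

For two robots, the cost in [1] is the Euclidean length of the joint path in $\mathbb R^4$. Write $a_j$ for "robot $j$ is in a region labeled $a$".

**Theorem V.4 (Two Robots).** *Consider two point robots that may occupy the same position and must travel from $s$ to $t$. It is NP-hard to compute within $2^{-\kappa}$ the infimum cost of a joint path satisfying $\Box\neg(a_1\wedge a_2)$.*

*Proof sketch.* At each fork, mutual exclusion makes one robot take a small detour. The Euclidean cost is least when the detours are shared equally. See Appendix E. ∎

**Remark V.5.** The hardness in Theorem V.2 concerns precision. For any fixed task, an optimal path passes through $O(n)$ cells in the sense of Lemma B.1. Replacing $P$ by the vertices and $O(n/\varepsilon)$ evenly spaced points per edge thus gives error at most $\varepsilon\,{\rm diam}(\mathcal W_{\rm free})$, in time polynomial in the input size and $1/\varepsilon$. The index decides, unless P = NP, whether $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$.

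## VI. Case Studies

### A. Sequencing and Surveillance

Conjunctions of formulas such as $\Diamond(a\wedge\Diamond b)$, $\neg a\,\mathcal U\,b$, $\Box\neg a$, $\Box\Diamond a$ and $\Box(a\Rightarrow\Diamond b)$ are simple. For these, both problems are polynomial. This covers the single-robot task in the first simulation of [1], in every environment of Definition III.1.

### B. Pickup and Delivery with Bounded Capacity

Let $\Sigma=\{a,b\}$, where $a$ marks pickup sites and $b$ marks depots. The formula
$$\Box\big(a\Rightarrow a\,\mathcal U\,((\neg a\,\mathcal U\,b)\vee\Box\neg a)\big)$$
requires a delivery between any two pickups. Its task is the set of words with no factor $aa$.

More generally, capacity $k\ge1$ gives the words with no factor $a^{k+1}$. This task has a fragile loop with $u$ empty, $z=a^k$, $v=a$, and optional letter $b$. So every finite capacity is NP-hard, although eventual delivery, $\Box(a\Rightarrow\Diamond b)$, is polynomial.

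## VII. Conclusion

For one robot with a prescribed destination in a polygonal planar workspace, the complexity of optimal temporal logic planning is decided by one pattern in the task automaton. Without a fragile loop, a polynomial abstraction is exact. With one, the problem is NP-hard. For general prefix–suffix plans we have a tractable fragment and a hard family, but no full classification. That classification, and those for overlapping regions and for several robots, remain open.

## Appendix A: Proofs of Lemmas IV.2 and IV.4

*Proof of Lemma IV.2.* A fragile loop gives critical words $u(za)^kv$ with $k$ marks for every $k$, so $K=\infty$.

Conversely, take a critical word with $k\ge|Q|2^{|Q|-1}$ marks. For $0\le j\le k$, consider its prefix ending at the $j$th mark, which is empty for $j=0$. Let $q_j$ be the state reached on this prefix. Let $S_j$ be the set of states reached after deleting a nonempty set of its marks.

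The rest of the word is accepted from $q_j$ and rejected from every state in $S_j$. Hence $q_j\notin S_j$, and only $|Q|2^{|Q|-1}$ pairs are possible. So $(q_i,S_i)=(q_j,S_j)=(q,S)$ for some $i<j$.

Write the word as $u\,za\,v$, where $u$ and $uza$ are these two prefixes. The displayed letter $a$ is marked, so
$$q\cdot za=q,\qquad q\cdot z\in S,\qquad S\cdot z\subseteq S,\qquad S\cdot za\subseteq S.$$
Since $v$ is accepted from $q$ and rejected from $S$, (1) follows.

To compute $K$, form a graph on the pairs $(q,S)$. An unmarked letter $a$ leads to $(q\cdot a,\,S\cdot a)$, and a marked one leads to $(q\cdot a,\,S\cdot a\cup S\cup\{q\})$. Then $K$ is the supremum of the number of marked arcs on a walk from $(q_0,\emptyset)$ to a pair in which $q$ is accepting and no state of $S$ is. ∎

*Proof of Lemma IV.4.* Write $\Box$ as $\neg\Diamond\neg$, and consider each subformula $\Diamond\psi$. If $\psi$ holds somewhere in the periodic part, protect the corresponding position of $\beta$. Otherwise, protect the last position of $\alpha$ where $\psi$ holds, if there is one.

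Wherever $\Diamond\psi$ is true, it now has a protected witness. Conversely, deletion creates no new witness. By induction, every unary subformula keeps its truth value at every surviving position.

Next protect the first position, and descend through the non-unary part of $\phi$, choosing a true disjunct at each $\vee$. Each occurrence of $\psi\,\mathcal U\,\phi'$ that is reached must hold at one protected position. Protect one witness for it, and continue with $\phi'$ there. The unary formula $\psi$ remains true at the surviving positions in between. So $\phi$ is preserved, and at most $r+1$ positions are protected.

Finally, let $\nu\in L_\phi$ have more than $r+1$ marks. Apply the above to a satisfying expansion, with $\beta=\varnothing$. Each letter $a$ of $\nu$ corresponds to a block $(\varnothing a)^j$ of $\alpha$. The block of some marked letter has no protected position, and deleting that letter leaves a word of $L_\phi$. So $\nu$ is not critical. ∎

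## Appendix B: Proof of Theorem V.1

The infimum $J_L$ need not be attained, so we work with limits of paths. A *relaxed path* consists of cells $c_0,\dots,c_l$, consecutive ones being incident, and points $p_0,\dots,p_{l+1}$ with $p_i,p_{i+1}\in\bar c_i$. Its length is $\sum\|p_{i+1}-p_i\|$, and its trace is $\lambda(c_0)\cdots\lambda(c_l)$. It goes from $s$ to $t$ if $c_0=\{s\}$ and $c_l=\{t\}$. Its visit word has one letter for each maximal run of labeled cells.

**Lemma B.1.** *If $J_L<\infty$, then $J_L$ is the minimum length of a relaxed path from $s$ to $t$ with visit word in $L$. The minimum is attained with $l=O(n)$.*

*Proof.* The cells met by a path, together with the points where it changes cells, form a relaxed path that has the same visit word and is no longer.

Conversely, given a relaxed path, choose two points in each $c_i$, close to $p_i$ and $p_{i+1}$, and join all these points in order. A segment between points of two incident cells lies in the higher-dimensional cell, except for one endpoint. So the resulting path runs through exactly $c_0,\dots,c_l$, and its length is arbitrarily close to the relaxed length.

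Suppose $c_i=c_j$ with $i<j$, and $\mathcal A$ is in the same state after both. Delete $c_{i+1},\dots,c_j$ and go directly from $p_i$ to $p_{j+1}$. This preserves acceptance and does not increase length. Hence sequences of $O(n)$ cells suffice. There are finitely many of them, and for each the points range over a compact set. ∎

A *stop* is a maximal run $p_i=\dots=p_j$ of equal points. All stops except the first and last are *interior*. An interior stop lies at a vertex or in an open edge.

**Lemma B.2.** *Suppose that no motion of the interior stops, with the cells fixed, shortens a relaxed path or reduces its number of stops at equal length. Then each interior stop $p_i=\dots=p_j$ in an open edge $e$ is of one of two kinds:*

- *a **crossing**, where the path passes straight and transversally through $e$;*
- *a **reflection**, where the path obeys the mirror law transversally, and $c_{i-1}=c_j$ is a triangle.*

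*Proof.* Each of $c_{i-1},\dots,c_j$ is $e$ or a triangle at $e$. So the stop can slide along $\bar e$. By minimality, the incoming and outgoing unit directions have the same component along $e$.

If both are parallel to $e$, then $p_{i-1}\in\bar e$. Sliding the stop to $p_{i-1}$ removes it without adding length, which is excluded. Otherwise $p_{i-1}$ and $p_{j+1}$ lie off the line of $e$. If they lie on opposite sides, we have a crossing. If they lie on the same side, we have a reflection, and $c_{i-1}$ and $c_j$ are both the triangle on that side. ∎

To *cut* a reflection, delete $c_i,\dots,c_j$ and $p_i,\dots,p_j$. The result is a strictly shorter relaxed path. Any nonempty set of reflections can be cut in succession. The first cut shortens the path, and by the triangle inequality the others do not lengthen it.

**Lemma B.3.** *Some optimal relaxed path satisfies the conclusion of Lemma B.2 and has at most $K$ reflections.*

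*Proof.* Take an optimal relaxed path with the fewest stops. Consider a reflection off $e$ from the triangle $T$. Recall that labeled polygons are closed and disjoint.

If $e$ is unlabeled, so are the triangles at $e$, and the cut leaves the visit word unchanged. If $T$ is labeled, the cut can only merge consecutive visits to the polygon containing $T$, so the visit word stays in $L$ by Definition III.2. Both cases contradict optimality.

So $T$ is unlabeled and $e$ has some label $a$. The reflection contributes one or more consecutive letters $a$. Replace its cells $c_{i-1},\dots,c_j$ by $T,e,T$. This keeps the length and the stops, and the visit word stays in $L$.

Do this at every reflection, and mark the single letter that each one now contributes. Deleting a nonempty set of marks gives the visit word of a strictly shorter relaxed path, so that word is not in $L$. The marked word is therefore critical, and there are at most $K$ reflections. ∎

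Between consecutive stops at vertices, the path of Lemma B.3 is one of the polylines of Section IV-B. Hence all its stops lie in $P$, and it gives a path in $G$ of weight $J_L$. Conversely, every path in $G$ to an accepting node at $t$ gives a feasible relaxed path that is no longer. This proves exactness.

The graph has $O(n^{K+3})$ nodes, with coordinates of polynomial bit size. Approximate each weight within $2^{-\kappa-3}$ divided by the number of nodes, run Dijkstra's algorithm, and perturb the result as in Lemma B.1. This solves Problem 1 in polynomial time. ∎

## Appendix C: Proof of Theorem V.2

*1) Corridors.* Let $\Gamma$ be a plane graph with axis-parallel edges of length at least $g$, in which disjoint edges are at $\ell_\infty$-distance at least $g$. For $\rho<g/4$, put $\mathcal W_{\rm free}=\Gamma+[-\rho,\rho]^2$.

This set consists of a square *room* around each node and a rectangle along each edge. Let $\pi:\mathcal W_{\rm free}\to\Gamma$ collapse each room to its node and map each rectangle affinely onto its edge. The map is continuous and stretches lengths by at most $1/\theta$, where $\theta=1-2\rho/g$.

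*2) The environment.* By Lemma IV.2, fix a fragile loop $(u,z,a,v)$. We reduce from SUBSET SUM [18]: given positive integers $\mu_1,\dots,\mu_m$ and $\mu_0\le\sum_{i\ge1}\mu_i$, is there a set $I$ with $\sum_{i\in I}\mu_i=\mu_0$? Put
$$X=6m+1,\quad g=\frac1{|u|+|z|+|v|+2},\quad \rho=\frac{g^2}{8X},\quad \delta=\frac{\rho}{4\sum_{i\ge1}\mu_i},\quad \delta_i=\mu_i\delta .$$

The graph $\Gamma$ has $m$ stages. Stage $i$ has local coordinates with origin at $(4i-3,0)$, and two arms of length $5$:

- the upper arm passes through $(0,0),(0,1),(3,1),(3,0)$;
- the lower arm passes through $(0,0),(1,0),(1,-1),(2,-1),(2,0),(3,0)$.

Unit horizontal segments join the global origin $s$ to the first stage, each stage to the next, and the last stage to $(4m+1,0)$. Subdivide all of $\Gamma$ into edges of length $g$. A *route* is a simple path between the two ends of $\Gamma$. It chooses one arm per stage and has length $X$. The destination is $t=(4m+1,-2\mu_0\delta)$, which lies in the last room.

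Call the eight listed points of a stage its *posts*. At each post exactly one of the two arms makes a turn. The lower arm runs straight through $(0,0)$ and $(3,0)$. Each post has a line, given below. The last column is used in step 3.

| Turning arm | Post | Line | Corner of the beam |
|---|---|---|---|
| upper | $(0,0)$ | $y=x$ | $(h,\,h)$ |
| upper | $(0,1)$ | $y=x+1-\delta_i$ | $(h,\,1+h-\delta_i)$ |
| upper | $(3,1)$ | $x+y=4+\delta_i$ | $(3+2\delta_i-h,\,1+h-\delta_i)$ |
| upper | $(3,0)$ | $x+y=3$ | $(3+2\delta_i-h,\,h-2\delta_i)$ |
| lower | $(1,0)$ | $x+y=1$ | $(1-h,\,h)$ |
| lower | $(1,-1)$ | $x+y=0$ | $(1-h,\,h-1)$ |
| lower | $(2,-1)$ | $y=x-3$ | $(2+h,\,h-1)$ |
| lower | $(2,0)$ | $y=x-2$ | $(2+h,\,h)$ |

The *mirror* at a post is the part of its room in the closed half-plane, bounded by this line, that lies away from the two neighboring nodes of the turn. Label every mirror $a$.

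On each straight piece of $\Gamma$ between consecutive posts, label $|z|$ entire interior rooms so that they spell $z$ in the direction from $s$ to $t$. Likewise spell $uz$ before the first post and $v$ after the last. Call these rooms *gates*. All labeled polygons are convex and disjoint, and the construction has polynomial size.

*3) A solution gives $J_L\le X$.* Let $I$ be a solution. Send a horizontal beam from $s$, using the upper arm exactly in the stages of $I$. If the beam enters stage $i$ at height $h$, give it the four corners listed for its arm.

It leaves at height $h-2\delta_i$ after an upper arm, and at height $h$ after a lower arm. So it ends at $t$. Its offsets from $\Gamma$ are at most $2\sum_i\delta_i=\rho/2$, so it stays in the free space. It travels $4m+1$ horizontally and exactly $2$ vertically per stage, so its length is $X$.

The beam crosses each gate on its route once. It touches each mirror at which it turns in one point. It crosses each mirror at which it goes straight once, because that mirror is convex and contains a vertical side of its room. Its visit word is therefore $u(za)^kv\in L$ for some $k$.

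*4) No solution gives $J_L\ge X+\delta^2/X$.* Let $\gamma$ be a feasible path of length less than $X+g$. Since $\theta(X+2g)\ge X+g$, its projection $\pi(\gamma)$ has length less than $X+2g$.

List the rooms visited by $\gamma$, merging immediate repetitions. This gives a walk in $\Gamma$ of length less than $X+2g$. A nonsimple walk between the two ends has length at least $X+2g$. So the walk is a route.

All labeled points lie in rooms. Hence the visit word of $\gamma$ is an expansion of $u\,za^{e_1}\cdots za^{e_k}v$, where $e_j$ records whether $\gamma$ touches the $j$th mirror of the route. By Definition III.2 and (1), every $e_j$ equals $1$.

At a post where the route turns, the preceding room lies strictly on the side of the line opposite the mirror, because $g>2\rho+\delta_i$. So $\gamma$ meets the lines of all its turns, in order. Let $R_1,\dots,R_{4m}$ be the reflections in these lines. Reflecting the tail of $\gamma$ at each meeting shows that
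$${\rm length}(\gamma)\ge\|s-R_1\cdots R_{4m}t\|.$$

In an upper arm, the first two reflections compose to the translation by $(1-\delta_i,-1+\delta_i)$, and the last two to $(1+\delta_i,1+\delta_i)$. The total is $(2,2\delta_i)$. In a lower arm, the two translations are $(1,1)$ and $(1,-1)$, with total $(2,0)$. If $I$ is the set of stages in which the route uses the upper arm, then
$${\rm length}(\gamma)^2\ \ge\ X^2+4\delta^2\Big(\sum_{i\in I}\mu_i-\mu_0\Big)^2\ \ge\ X^2+4\delta^2 .$$
Thus every feasible path has length at least $\min\{X+g,\sqrt{X^2+4\delta^2}\}\ge X+\delta^2/X$.

The logarithm of $X/\delta^2$ is polynomial in the input size, so both hardness claims follow. ∎

## Appendix D: Proof of Theorem V.3

*1) Relaxed plans.* A *relaxed plan* consists of a relaxed path from $s$ to a point $o$, ending in a cell $c$, and a relaxed path from $o$ to $o$ that begins and ends in $c$. If their traces are $\alpha$ and $\beta$, we require $\alpha\beta^\omega\models\phi$.

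The proof of Lemma B.1 applies to both parts, with the monoid $M$ of (F2) in place of $\mathcal A$. So the infimum in Problem 2, if finite, is the minimum cost of a relaxed plan. Shortening the cell sequences to length $O(n)$ does not move $o$. Hence the junctions of optimal relaxed plans form a compact set.

Take the lexicographically least such junction $o$. Among optimal relaxed plans with this junction, take one with the fewest stops. Lemma B.2 applies to both parts.

Protect positions of $\alpha\beta$ as in Lemma IV.4. If the cells deleted by cutting some reflection were all unprotected, the cut would preserve $\phi$ and lower the cost. Different reflections delete disjoint sets of positions. So there are at most $r+1$ reflections in total.

*2) Locating the junction.* Suppose $o$ is not a vertex, and let $\hat c$ be the cell containing it. Consider the following pieces of the plan:

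- the prefix from its last vertex stop $A$ to $o$;
- the suffix from $o$ to its first vertex stop $B$, and from its last vertex stop $C$ to $o$, or the whole suffix if it has no vertex stop.

Let the junction vary in the affine hull of $\hat c$, and let each reflection point of these pieces vary on the line of its edge. The weighted length $f$ of the polylines through these points is a convex function of these variables.

Under a small change of the variables, every crossing moves continuously within its open edge, and the order of the crossings is kept, since they are transversal. So every stop stays in its cell. We obtain a relaxed plan with the same cells, whose cost is $f$ plus a constant.

The actual values are therefore a local minimizer of $f$, and hence a global one. Moreover, $o$ is the lexicographically least junction among the minimizers of $f$. Otherwise a small step towards another minimizer would give an optimal relaxed plan with a smaller junction.

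The function $f$ is specified by $A,B,C,\hat c$ and at most $r+1$ edges, which gives $O(n^{r+5})$ possibilities. For each of them, (F3) computes the least minimizing junction, when there is one, in polynomial time. These points and the vertices form a polynomial list that contains $o$.

*3) The search.* For each listed point $o\in\mathcal W_{\rm free}$, build $P$ with $K=r+1$, adding $o$ to $P$ and allowing it as an endpoint of polylines. All coordinates lie in a field of bounded degree, so (F3) applies. Build $G$ with $M$ as the automaton.

For every cell $c$ with $o\in\bar c$, and every pair of elements of $M$ for which $\phi$ holds, compute a shortest prefix and a shortest suffix. Each result is a relaxed plan satisfying $\phi$, and one of them is optimal. Rounding and perturbing as in Appendix B proves the first claim.

*4) Hardness.* In the environment of Appendix C, add a square labeled $d$, centered at $t$, of side $\varepsilon=\delta^2/(4X)$. The formula $\phi$ treats its points as unlabeled.

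A plan satisfying $\phi\wedge\Diamond\Box d$ has its suffix inside this square. Extending its prefix straight to $t$ gives a path that satisfies $\phi$. Conversely, any such path, followed by resting at $t$, is a plan. So the optimum lies between $w(J_{L_\phi}-\varepsilon)$ and $wJ_{L_\phi}$, and the gap of Appendix C survives. ∎

## Appendix E: Proof of Theorem V.4

We reduce from PARTITION [18], with positive integers $\mu_1,\dots,\mu_m$. Put
$$X=6m+1,\quad \Delta=\frac1{40X},\quad \delta=\frac{\Delta}{\sum_i\mu_i},\quad \delta_i=\mu_i\delta,\quad Y=X+\frac\Delta2 .$$

Use the stages and unit connectors of Appendix C, without subdivision, mirrors or gates, and with $t=(4m+1,0)$. Replace the lower arm of stage $i$ by the arm through $(0,0)$, $(0,-1-\delta_i/2)$, $(3,-1-\delta_i/2)$, $(3,0)$, which has length $5+\delta_i$.

Add nodes at $x=1$ and $x=2$ on both arms, and call the edges between them the *middle edges*. Take $g=1$ and $\rho=\delta^2/(48X^2)$. Give the label $a$ to the preimage under $\pi$ of each upper middle edge.

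Suppose an equal partition exists. The robots take the lower arms in complementary sets of stages, so each route has length $Y$. They move along $\Gamma$ at equal speeds, at joint cost $\sqrt2\,Y$. They are never in labeled regions of different stages at once, and in each stage only one of them enters the labeled region. So the formula holds.

Now suppose no equal partition exists. Project a feasible joint path of cost $J$ to $\Gamma\times\Gamma$, where it has cost $J'\le J/\theta$. Let $I_j$ be the set of stages in which projected robot $j$ meets the lower middle edge.

That robot travels at least $X+\sum_{i\in I_j}\delta_i$. Indeed, in a stage of $I_j$ it either traverses the lower arm, or traverses the upper arm and covers at least $2$ more units. There are two cases.

*Case 1: $I_1\cup I_2$ contains every stage.* The two lengths are then at least $Y+\xi$ and $Y-\xi$, for some $\xi$ with $|\xi|\ge\delta/2$. Minkowski's inequality gives $J'^2\ge2Y^2+\delta^2/2$.

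*Case 2: some stage is in neither set.* At some time robot 1 is at the midpoint of the upper middle edge of this stage. Robot 2 is then on neither middle edge of the stage. So their distances $h_1,h_2$ from $s$ in $\Gamma$ differ by at least $1/4$.

Over time, the pair of distances traces a plane curve of length at most $J'$ from $(0,0)$ through $(h_1,h_2)$ to $(X,X)$. Hence
$$J'^2\ge2X^2+2(h_1-h_2)^2\ge2X^2+\tfrac18\ge2Y^2+\delta^2/2 .$$

In both cases, using $\theta^2\ge1-4\rho$ and $2Y^2+\delta^2/2\le3X^2$,
$$J^2\ge(1-4\rho)\,(2Y^2+\delta^2/2)\ge2Y^2+\delta^2/4 .$$
Polynomially many bits of the optimal cost therefore decide PARTITION. ∎
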